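# Linear Queries in OWL 2 QL: Long Rewritings from Exponentially Smaller Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Kikot and Podolskii showed that linear conjunctive queries and OWL 2 QL ontologies of depth 2, both of size polynomial in $n$, can require constant-free positive existential (PE) rewritings of size $n^{\Omega(\log n)}$. We extend this theorem to ontologies that are exponentially smaller than the query. For linear queries of size $n$ and depth 2 ontologies of size $m$, where $c\log n\le m\le n$ for a constant $c$, we prove the lower bound $(m/\log n)^{\Omega(\log n)}$. The case $m=n$ is the earlier theorem, and the bound is superpolynomial whenever $m=\omega(\log n)$. For $(\log n)^{1+\delta}\le m\le n$, with $\delta>0$ fixed, it is tight up to a constant in the exponent: the worst-case size is $n^{\Theta(\log m)}$ for every fixed depth bound $d\ge2$. If depth $O(\log n)$ is allowed, ontologies of polylogarithmic size force PE-rewritings of size $n^{\Omega(\log n/(\log\log n)^2)}$. All bounds are unconditional.

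## I. Introduction

In ontology-based data access, a conjunctive query (CQ) $\mathbf q$ is answered over a data instance $\mathcal A$ with the help of an ontology $\mathcal T$. For OWL 2 QL and the underlying DL-Lite logics [4], the pair $(\mathbf q,\mathcal T)$ can be compiled into a first-order query, called a *rewriting*, which a database system evaluates on $\mathcal A$ alone. This is only feasible if the rewriting is reasonably short. We study how large an ontology is needed to rule out short rewritings.

**Succinctness of Query Rewriting.** Positive existential (PE) rewritings have exponential worst-case size [5], even for ontologies of depth 2 [6]. These bounds, like ours, concern rewritings without constants. With two designated constants, polynomial size is always achievable [7].

Bienvenu, Kikot and Podolskii [1] proved that restricting queries to paths does not give polynomial size either. There are linear CQs and depth 2 ontologies, both of size polynomial in $n$, whose PE-rewritings have size $n^{\Omega(\log n)}$. The theorem reappears in the journal version [2], and to our knowledge it is still the strongest lower bound for linear queries. As a function of the total input size it cannot be raised. Indeed, [1] obtains rewritings from monotone branching programs of polynomial size, and these have monotone formulas of size $n^{O(\log n)}$.

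**The Size of the Ontology.** The proof in [1] gives each query atom its own predicate and each tree witness its own axioms. The ontology is therefore polynomial in the size of the query. Small ontologies were later considered in [3], where query *answering* is shown to be hard for certain fixed ontologies of infinite depth. Those hardness results give no lower bound on rewriting size. This leaves two questions:

- Does the lower bound of [1] survive if the ontology is much smaller than the query?
- How does the worst-case rewriting size depend on the size and depth of the ontology?

**Contributions.** Our main result (Theorem 7) is the lower bound
$$(m/\log n)^{\Omega(\log n)}$$
for linear CQs of size $n$ and depth 2 ontologies of size $m$, whenever $c\log n\le m\le n$ for a suitable constant $c$. It lowers the ontology size that suffices for a superpolynomial bound from $n^{\Omega(1)}$ to any $\omega(\log n)$. Moreover, the ontology depends only on $m$. A routine upper bound shows that the result is tight for $m\ge(\log n)^{1+\delta}$ (Theorem 9).

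That upper bound also shows that polylogarithmic ontologies of fixed depth cannot force more than $n^{O(\log\log n)}$. Our second result is that, with logarithmic depth, they force almost the full bound of [1] (Theorem 11).

| Depth | Ontology size $m\le n$ | Lower bound | Upper bound |
|---|---|---|---|
| $\le d$ | $n^{\Omega(1)}$ | $n^{\Omega(\log n)}$ [1] | $n^{O(\log n)}$ |
| $\le d$ | $\ge(\log n)^{1+\delta}$ | $n^{\Omega(\log m)}$, Thm. 7 | $n^{O(\log m)}$, Thm. 8 |
| $\le d$ | $\omega(\log n)$ | $n^{\omega(1)}$, Thm. 7 | $n^{O(\log m)}$, Thm. 8 |
| $O(\log n)$ | a suitable power of $\log n$ | $n^{\Omega(\log n/(\log\log n)^2)}$, Thm. 11 | $n^{O(\log n)}$ |

*Table 1. Worst-case size of PE-rewritings of linear CQs of size $n$, for fixed $d\ge2$ and $\delta>0$.*

The main task is to find hard monotone functions that have very few variables but can be encoded by linear queries. These functions and their encodings are our contribution. To analyse them, we use known lifting techniques and degree bounds from proof complexity, which we credit where they are applied. Three proofs that follow standard lines are given in the appendix.

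## II. Preliminaries

### A. Querying OWL 2 QL Knowledge Bases

We adopt the setting of [1]. A *role* $\varrho$ is a binary predicate $P$ or its inverse $P^-$. A *concept* is a unary predicate $A(x)$ or a formula $\exists y\,\varrho(x,y)$, written $\exists\varrho$. An *ontology* is a finite set of inclusions and disjointness axioms between two concepts or two roles. We write $\sqsubseteq$ for inclusions, so $A\sqsubseteq\exists\varrho$ stands for $A(x)\to\exists y\,\varrho(x,y)$. A *data instance* is a finite set of ground facts.

A word $\varrho_1\dots\varrho_k$ is *admissible* if, for all $i<k$, we have $\mathcal T\models\exists\varrho_i^-\sqsubseteq\exists\varrho_{i+1}$ and $\mathcal T\not\models\varrho_i^-\sqsubseteq\varrho_{i+1}$. The *canonical model* of a consistent pair $(\mathcal T,\mathcal A)$ consists of the constants and the elements $a\varrho_1\dots\varrho_k$ such that the word is admissible and $\exists y\,\varrho_1(a,y)$ is entailed but not witnessed by a constant. The *depth* of $\mathcal T$ is the largest $k$ that occurs, over all $\mathcal A$. A CQ is entailed iff it maps homomorphically into the canonical model, or equivalently into any chase of $\mathcal A$ with $\mathcal T$.

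A CQ is *tree-shaped* if the graph of its binary atoms is acyclic, and *linear* if this graph is a path. Sizes are numbers of symbols, with each predicate or variable name counting as one symbol. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

### B. Query Rewriting and Boolean Functions

A *PE-rewriting* of $\mathbf q$ and $\mathcal T$ is a constant-free formula, built from atoms and equalities using $\wedge,\vee,\exists$, that returns exactly the certain answers on every data instance.

Let $\mathbf q$ be Boolean. We say that $(\mathbf q,\mathcal T)$ *expresses* a Boolean function $f$ if there are a nonempty data instance $\mathcal A_0$ and distinct facts $\xi_p\notin\mathcal A_0$, all over a single constant $a$, such that
$$f(\alpha)=1\quad\text{iff}\quad \mathcal T,\ \mathcal A_0\cup\{\xi_p\mid\alpha(p)=1\}\models\mathbf q .$$
The size of a Boolean formula is its number of leaves.

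**Lemma 1** ([1], [6]). *If $(\mathbf q,\mathcal T)$ expresses $f$ and has a PE-rewriting of size $s$, then $f$ has a monotone formula of size at most $s$.*

*Proof.* Substitute $a$ for all variables and drop the quantifiers. Replace $\xi_p$ by $p$, equalities and facts of $\mathcal A_0$ by 1, and all other atoms by 0. ∎

### C. Separators

We obtain monotone functions from CNF formulas as in [9], [10]. Let $F$ be an unsatisfiable CNF over a set $Z$ of $N$ variables, and let $W\ge1$. Given *pointers* $u\colon Z\to[W]$ and a *table* $y\colon Z\times[W]\to\{0,1\}$, let $y\circ u$ be the assignment $z\mapsto y(z,u(z))$.

Introduce a variable $p_{C,\sigma}$ for every clause $C$ and every map $\sigma\colon\mathsf{vars}(C)\to[W]$. Define valuations $\alpha_u$ and $\beta_y$ by
$$\alpha_u(p_{C,\sigma})=1\ \text{ iff }\ u\text{ extends }\sigma,\qquad \beta_y(p_{C,\sigma})=1\ \text{ iff }\ y\circ\sigma\text{ satisfies }C .$$
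A *$W$-separator for $F$* is a monotone function that is 1 on every $\alpha_u$ and 0 on every $\beta_y$.

## III. Succinctness Results for Ontologies of Depth 2

We first introduce a model of computation that a small ontology can interpret. We then give a separator that has a short program in this model but no short monotone formula.

### A. Jump Programs and Linear Queries

A *jump program* $P$ over $k$ labels and $k$ variables is a nonempty sequence of instructions $\mathsf{test}\,p$, $\mathsf{fork}\,r$, $\mathsf{land}\,r$ and $\mathsf{stop}$, where $p$ is a variable and $r\in[k]$. Given a valuation $\alpha$, it is read by a nondeterministic automaton with states $0,1,\dots,k$ and these transitions:

- $0\to0$ on every $\mathsf{fork}$ and $\mathsf{land}$, and on $\mathsf{test}\,p$ if $\alpha(p)=1$;
- $0\to r$ on $\mathsf{fork}\,r$;
- $r\to0$ on $\mathsf{land}\,r$, and $r\to r$ on all other instructions, for $r\in[k]$.

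We set $f_P(\alpha)=1$ iff some run on $P$ starts and ends in state 0. Thus $\mathsf{fork}\,r$ is an optional jump to the next $\mathsf{land}\,r$. Jumps play the role of the intervals in [1], but one label can serve many jumps.

**Example 2.** The following program computes $p_1\vee p_2$:
$$\mathsf{fork}\,1;\ \mathsf{test}\,p_1;\ \mathsf{fork}\,2;\ \mathsf{stop};\ \mathsf{land}\,1;\ \mathsf{test}\,p_2;\ \mathsf{land}\,2 .$$

The next construction uses the edge doubling of [1], but its ontology is independent of the program.

**Theorem 3.** *For every $k\ge1$ there is an ontology $\mathcal T_k$ of depth 2 and size $O(k)$ with the following property. For every jump program $P$ of length $L$ over $k$ labels and $k$ variables, there is a Boolean linear CQ $\mathbf q_P$ of size $O(L)$ such that $(\mathbf q_P,\mathcal T_k)$ expresses $f_P$.*

*Proof.* Take binary predicates $S_\iota,S'_\iota$ for each of the $3k+1$ instructions $\iota$. For every $r\in[k]$, the ontology contains
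$$\begin{array}{llll}
A\sqsubseteq\exists R_r,&\exists R_r^-\sqsubseteq\exists R'_r,&R_r\sqsubseteq S_{\mathsf{fork}\,r},&R_r^-\sqsubseteq S'_{\mathsf{land}\,r},\\
R'_r\sqsubseteq \mathit{Lo}_r,&\mathit{Lo}_{r-1}\sqsubseteq \mathit{Lo}_r,&\mathit{Lo}_{r-1}\sqsubseteq S'_{\mathsf{land}\,r},\\
R'_r\sqsubseteq \mathit{Hi}_r,&\mathit{Hi}_{r+1}\sqsubseteq \mathit{Hi}_r,&\mathit{Hi}_{r+1}\sqsubseteq S'_{\mathsf{land}\,r}.
\end{array}$$
It also contains $\mathit{Lo}_k^-\sqsubseteq S_\iota$ for every $\iota$, and $\mathit{Lo}_k\sqsubseteq S'_\iota$ for every $\iota$ that is not a $\mathsf{land}$ instruction. Its size is $O(k)$.

No $R_r$ has a proper subrole. Hence in an admissible word every letter but the last is some $R_r$, and every letter but the first is a superrole of some $R'_r$. No role is of both kinds, so the depth is at most 2. The instance $\{A(a)\}$ attains depth 2.

For $P=\iota_1\dots\iota_L$, let
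$$\mathbf q_P=\exists\mathbf y\ A(y_0)\wedge A(y_{2L})\wedge\bigwedge_{i=1}^L\big(S_{\iota_i}(y_{2i-2},y_{2i-1})\wedge S'_{\iota_i}(y_{2i-1},y_{2i})\big).$$
Let $\mathcal A_0$ contain $A(a)$, all facts $S'_\iota(a,a)$, and $S_\iota(a,a)$ for all $\mathsf{fork}$ and $\mathsf{land}$ instructions. Put $\xi_p=S_{\mathsf{test}\,p}(a,a)$.

The chase adds elements $b_r,c_r$ with $R_r(a,b_r)$ and $R'_r(b_r,c_r)$. The pair $(b_r,c_r)$ belongs to $\mathit{Lo}_s$ iff $r\le s$, and to $\mathit{Hi}_s$ iff $r\ge s$. So, apart from the loops in the data:

- $S_\iota$ contains every $(c_r,b_r)$, and contains $(a,b_r)$ iff $\iota=\mathsf{fork}\,r$;
- $S'_\iota$ contains $(b_r,a)$ if $\iota=\mathsf{land}\,r$, and $(b_r,c_r)$ otherwise.

They contain no other pairs. Identify $a$ with state 0 and $c_r$ with state $r$. Then the $S_\iota S'_\iota$-paths starting at these elements are exactly the transitions on $\iota$. Since $A$ holds only at $a$, matches of $\mathbf q_P$ correspond to accepting runs. ∎

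### B. A Separator with a Short Jump Program

By [18], there is a constant $\eta>0$ with the following property. For every sufficiently large multiple $h$ of 3, there is a 3-regular graph $(V,E)$ with $h$ edges such that $|\partial X|\ge\eta|X|$ whenever $|X|\le|V|/2$. Here $\partial X$ is the set of edges leaving $X\subseteq V$. Identify $E$ with $[h]$, and fix charges $\gamma(v)\in\{0,1\}$ with odd sum.

Let $\lambda\ge2$ and $\ell=2^\lambda+1$. To every edge $e$ we attach a *line* of variables $z_{e,1},\dots,z_{e,\ell-1}$, bordered by the constants $z_{e,0}=1$ and $z_{e,\ell}=0$. The line has a *descent* at $j\in[\ell]$ if $z_{e,j-1}=1$ and $z_{e,j}=0$.

The CNF $F_{\lambda,h}$ has a clause for every vertex $v$, with edges $e_1,e_2,e_3$, and all $j_1,j_2,j_3\in[\ell]$ such that $j_1+j_2+j_3\not\equiv\gamma(v)\pmod 2$. The clause says that, for some $i$, line $e_i$ has no descent at $j_i$. It has at most six variables.

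Every line has a descent. Moreover, any choice of positions $j_e$ violates the parity condition at some vertex, because each edge is counted twice and the total charge is odd. So $F_{\lambda,h}$ is unsatisfiable. It is a Tseitin formula in which the value of an edge is the parity of the position of a descent.

Intuitively, a jump program can sweep along a line, whereas a formula must do binary search on it. The expander forces the formula to do so on $\Omega(h)$ lines. A similar logarithmic gap separates standard from reversible pebbling [19].

**Theorem 4.** *Let $W=4^\lambda$. Some $W$-separator for $F_{\lambda,h}$ is computed by a jump program of length at most $W^{4h}$ over $hW^9$ labels and $hW^9$ variables.*

*Proof.* A *context* $\kappa$ is a sequence of at most $h$ triples from $[\ell]\times[W]\times[W]$. Its $e$-th triple $(j,u,u')$ selects position $j$ on line $e$, with pointers $u$ for $z_{e,j-1}$ and $u'$ for $z_{e,j}$. Pointers for constants are ignored.

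If $\kappa$ has length $h$, its positions violate the parity condition at some vertex. Choose one such vertex, and let $C$ be the corresponding clause and $\sigma$ the pointers that $\kappa$ gives to its variables. Put $f_\kappa=p_{C,\sigma}$. For shorter contexts, put
$$f_\kappa=\bigvee_{u_0,\dots,u_\ell\in[W]}\ \bigwedge_{j=1}^{\ell}f_{\kappa\,(j,u_{j-1},u_j)} .\tag{1}$$
Let $f$ be the function of the empty context. We have $f(\alpha_u)=1$, as we may always choose the pointers prescribed by $u$.

Given a table $y$, call a triple $(j,u,u')$ for line $e$ *bad* if $y(z_{e,j-1},u)=1$ and $y(z_{e,j},u')=0$, where constants keep their values. Every choice of $u_0,\dots,u_\ell$ yields a bad triple. If $\kappa$ consists of $h$ bad triples, then $f_\kappa(\beta_y)=0$. By downward induction using (1), the same holds for every context of bad triples. So $f(\beta_y)=0$, and $f$ is a separator.

We now define programs $P_\kappa$. For contexts of length $h$, the program is a single test. For $\kappa$ of length $e-1<h$, it has three parts.

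1. The instructions $\mathsf{fork}(e,1,u,u')$ for all $u,u'$, followed by $\mathsf{stop}$.
2. For every triple $(j,u,u')$, in order of increasing $j$, the segment
$$\mathsf{land}(e,j,u,u');\quad P_{\kappa\,(j,u,u')};\quad \mathsf{fork}(e,j+1,u',u'')\text{ for all }u'';\quad\mathsf{stop}.$$
For $j=\ell$, the forks are replaced by $\mathsf{fork}(e,\mathrm{end})$.
3. The instruction $\mathsf{land}(e,\mathrm{end})$.

By induction, every jump that starts in $P_\kappa$ ends in $P_\kappa$. Labels with first component $e$ do not occur in the subprograms. Because of the $\mathsf{stop}$ instructions, an accepting run executes exactly one segment for each $j$, and consecutive segments agree on their common pointer. Hence $P_\kappa$ computes (1).

If the subprograms have length at most $L$, then $P_\kappa$ has length at most
$$W^2+2+\ell W^2(L+W+2)\le W^4L .$$
The labels depend only on $e$ and not on $\kappa$, so there are $h(\ell W^2+1)\le hW^9$ of them. There are at most $|V|\ell^3W^6\le hW^9$ variables. ∎

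### C. Separators and Monotone Formulas

For a clause $C$, let $\delta_C$ be the indicator function of the assignments that falsify $C$. For $D\ge1$, a *$D$-design* for $F$ is a linear functional $\Psi$ on the real functions over $\{0,1\}^Z$ such that:

- $\Psi(1)=1$;
- $\Psi(\delta_Cg)=0$ for every clause $C$ and every polynomial $g$ of degree less than $D$.

The next lemma is a form of the lifting theorems of Pitassi and Robere [13] and de Rezende et al. [14]. These combine Razborov's rank method [11] with Sherstov's pattern matrices [12]. The appendix proves the quantitative version that we need.

**Lemma 5.** *If $F$ has $N$ variables and a $D$-design, and $W\ge6N/D$, then every monotone formula computing a $W$-separator for $F$ has size at least $\frac12\big(DW/(3N)\big)^D$.*

Logarithmic degree bounds are known for a single line [15], and they can be obtained from reversible pebbling [14]. Linear degree bounds are known for Tseitin formulas [16]. We show that for $F_{\lambda,h}$ the two bounds multiply.

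**Lemma 6.** *There is a constant $h_0$ such that, for all $\lambda\ge2$ and all multiples $h\ge h_0$ of 3, the formula $F_{\lambda,h}$ has a $D$-design with $D=\lambda\lceil\eta h/6\rceil$.*

*Proof.* Consider first one line $z_1,\dots,z_{\ell-1}$. Write $z_S=\prod_{j\in S}z_j$ and $\delta_j=z_{j-1}(1-z_j)$. A *move* adds $j$ to a set $S\subseteq[\ell-1]$, or removes $j$ from it, provided that $j-1\in S\cup\{0\}$. Let $\mathcal R$ be the family of sets reachable from $\emptyset$ by moves among sets of size at most $\lambda$. Li, Tromp and Vitányi [17, Cor. 2] showed that the elements of such sets are at most $2^\lambda-1$. So no set in $\mathcal R$ contains $\ell-1$.

For $b\in\{0,1\}$, obtain $S^b$ from $S$ by deleting every $j\not\equiv b\pmod2$ with $j-1\in S\cup\{0\}$. Define a linear functional $\Lambda_b$ by setting $\Lambda_b(z_S)=1$ if $S^b\in\mathcal R$, and $\Lambda_b(z_S)=0$ otherwise. Clearly $\Lambda_b(1)=1$.

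**Claim.** (i) If $|S|\le\lambda$, then $\Lambda_0(z_S)=\Lambda_1(z_S)$. (ii) If $j\not\equiv b\pmod 2$, then $\Lambda_b(\delta_jg)=0$ for every $g$.

*Proof of claim.* The predecessor of a deleted element is never deleted, so $S^b$ arises from $S$ by moves. Moves are reversible. For $|S|\le\lambda$, we therefore have $S^b\in\mathcal R$ iff $S\in\mathcal R$, which gives (i).

For (ii), it suffices to take $g=z_S$. Put $S'=(S\cup\{j-1\})\setminus\{0\}$. If $j<\ell$, then $\delta_jz_S=z_{S'}-z_{S'\cup\{j\}}$ and $(S')^b=(S'\cup\{j\})^b$. If $j=\ell$, then $\delta_jz_S=z_{S'}$, and $(S')^b$ contains $\ell-1$. In both cases the value is 0. *(end proof of claim)*

Now let $\mathbf b\in\{0,1\}^E$. For a monomial $g=\prod_eg_e$, with $g_e$ over line $e$, put $\Lambda_{\mathbf b}(g)=\prod_e\Lambda_{b_e}(g_e)$, and extend linearly. Let
$$s_v(\mathbf b)=(-1)^{\gamma(v)+\sum_{e\ni v}b_e},\qquad s_X=\prod_{v\in X}s_v,\qquad \omega=2^{-h}\sum_{|X|<|V|/2}s_X ,$$
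and define $\Psi=\sum_{\mathbf b}\omega(\mathbf b)\Lambda_{\mathbf b}$.

Up to sign, $s_X$ is the parity character of the coordinates in $\partial X$. It is thus orthogonal to every function of fewer than $|\partial X|$ coordinates. In particular, only $X=\emptyset$ contributes to $\Psi(1)$, so $\Psi(1)=1$.

Let $C$ be a clause for the vertex $v$, let $g$ be a monomial of degree less than $D$, and put $H(\mathbf b)=\Lambda_{\mathbf b}(\delta_Cg)$. By (i), $H$ depends on $b_e$ only if $e\ni v$ or $\deg g_e>\lambda$. There are at most $3+\lceil\eta h/6\rceil$ such edges.

By (ii), $H(\mathbf b)\ne0$ implies $b_{e_i}\equiv j_i$ for the three descents named by $C$, and hence $s_v(\mathbf b)=-1$. Therefore
$$\Psi(\delta_Cg)=\tfrac12\sum_{\mathbf b}\big(1-s_v(\mathbf b)\big)\,\omega(\mathbf b)\,H(\mathbf b).$$
For $v\notin X$ we have $(1-s_v)(s_X+s_{X\cup\{v\}})=0$. After these cancellations, $(1-s_v)\omega$ is a linear combination of functions $s_X$ with $|X|\in\{|V|/2-1,\,|V|/2\}$. These sets satisfy $|\partial X|\ge\eta(h/3-1)$, which exceeds $3+\lceil\eta h/6\rceil$ for large $h$. So $\Psi(\delta_Cg)=0$. ∎

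### D. Succinctness Results

We can now prove our main result.

**Theorem 7.** *There are constants $c,\varepsilon>0$ and, for every $m\ge c$, an ontology $\mathcal T$ of depth 2 and size at most $m$ with the following property. For every $n\ge2$ with $c\log n\le m\le n$, there is a Boolean linear CQ $\mathbf q$ of size at most $n$ such that every PE-rewriting of $\mathbf q$ and $\mathcal T$ has size at least*
$$(m/\log n)^{\varepsilon\log n}.$$

*Proof.* Let $\lambda\ge\max(2,36/\eta)$, let $h\ge h_0$ be a multiple of 3, and let $W=4^\lambda$. The formula $F_{\lambda,h}$ has $N=2^\lambda h$ variables. By Lemma 6, it has a $D$-design with $D\ge\eta\lambda h/6$. Thus $DW/(3N)\ge\eta\lambda2^\lambda/18\ge2^{\lambda+1}$. By Lemma 5, the separator $f$ of Theorem 4 requires monotone formulas of size at least
$$2^{\lambda D}\ge2^{\eta\lambda^2h/6}.\tag{2}$$

Put $K=m/\log n$ and $B=\max(96,32h_0)$, and choose
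$$\lambda=\Big\lfloor\frac{\log K}{B}\Big\rfloor,\qquad h=3\Big\lfloor\frac{\log n}{48\lambda}\Big\rfloor .$$
We have $c\le K\le n$. For large $c$, the value $\lambda$ is as large as required above and satisfies $\lambda\ge(\log K)/(2B)$. Since $(\log n)/\lambda\ge B$, we also have
$$h_0\le\frac{\log n}{32\lambda}\le h\le\frac{\log n}{16\lambda}.$$

The program $P$ of Theorem 4 has length at most $2^{8\lambda h}\le\sqrt n$. Its numbers of labels and variables are at most $h2^{18\lambda}\le\sqrt K\log n\le m/\sqrt c$.

Let $\mathcal T=\mathcal T_k$, with $k$ maximal such that $|\mathcal T_k|\le m$. For large $c$ we have $k\ge m/\sqrt c$ and $|\mathbf q_P|\le n$. By Theorem 3, $(\mathbf q_P,\mathcal T)$ expresses $f$. By Lemma 1 and (2), its PE-rewritings have size at least
$$2^{\eta\lambda(\log n)/192}\ge K^{\varepsilon\log n},\qquad\text{where }\varepsilon=\eta/(384B).\qquad∎$$

Taking $m=n$ recovers the bound $n^{\Omega(\log n)}$ of [1]. For $m=K\log n$, the bound is $n^{\varepsilon\log K}$, which is superpolynomial however slowly $K$ tends to infinity.

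For the upper bound, we split the query recursively, as in the rewritings of [1], [3]. The proof is in the appendix.

**Theorem 8.** *Fix $d$, and let $n,m\ge2$. Every tree-shaped CQ of size at most $n$ and ontology of size at most $m$ and depth at most $d$ have a PE-rewriting of size $m^{O(\log n)}$.*

If $m\ge(\log n)^{1+\delta}$, then $m/\log n\ge m^{\delta/(1+\delta)}$. Since $m^{\log n}=n^{\log m}$, the two theorems give the following.

**Theorem 9.** *Fix $d\ge2$ and $\delta>0$. For large $n$ and $(\log n)^{1+\delta}\le m\le n$, consider linear CQs of size at most $n$ and ontologies of size at most $m$ and depth at most $d$. The worst-case size of their shortest PE-rewritings is $n^{\Theta(\log m)}$. The same holds for tree-shaped CQs.*

**Remark 10.** The condition $m=\omega(\log n)$ is the limit of any argument based on Lemma 1. Over a single constant, the answer depends only on which predicates of $\mathcal T$ hold and on whether all remaining predicates of $\mathbf q$ hold. It therefore has a monotone formula of size $2^{O(m)}n$.

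## IV. Succinctness Results for Ontologies of Logarithmic Depth

Without a fixed bound on the depth, small ontologies can force much longer rewritings.

**Theorem 11.** *For every sufficiently large $n$, there are a Boolean linear CQ of size at most $n$ and an ontology of size $(\log n)^{O(1)}$ and depth $O(\log n)$ all of whose PE-rewritings have size $n^{\Omega(\log n/(\log\log n)^2)}$.*

Here we can work with *monotone nondeterministic branching programs* (NBPs). We take these to be acyclic directed multigraphs with a source, a sink, and a variable on each edge. An NBP accepts if some source-to-sink path has only true variables. By storing jump labels in binary along the branches of the chase, we obtain the next lemma (see the appendix).

**Lemma 12.** *Let $f$ be a nonconstant function of $k$ variables computed by an NBP with $s\ge2$ edges. Then $f$ is expressed by a Boolean linear CQ of size $O(s\log s)$ and an ontology of size $O(k+\log s)$ and depth $O(\log s)$.*

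We now need a small CNF that can be refuted while remembering few variables at a time, although finding a falsified clause takes many queries. In the terminology of [22], it must have small variable space and large depth.

### A. Comparable Prefixes

Let $r\ge8$ be a power of two, and let $X_1,\dots,X_r$ range over words in $[r]^{r-1}$. Let $\pi_a$ be the shortest prefix of $X_a$ that ends in the letter $a$, if there is one. For $a,b\in[r]$, possibly equal, the constraint $K_{ab}$ says that $\pi_a$ and $\pi_b$ exist and that one is a prefix of the other.

List all words of $[r]^{r-1}$ lexicographically as $w_1<\dots<w_L$. Choose a letter $a_t$ that does not occur in $w_t$, and let $\theta_t$ be the statement $X_{a_t}>w_t$.

**Lemma 13.**

1. *Let $b_1,\dots,b_s$ be distinct letters, with $s\le r-1$. If each $X_{b_i}$ starts with $b_1\dots b_i$, then all constraints $K_{b_ib_j}$ hold.*
2. *$K_{a_1a_1}$ implies $\theta_1$; for $t<L$, the conjunction $\theta_t\wedge K_{a_ta_{t+1}}$ implies $\theta_{t+1}$; and $\theta_L$ is always false.*

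*Proof.* In part 1, we have $\pi_{b_i}=b_1\dots b_i$.

For part 2, note that $\pi_{a_t}$ contains a letter missing from $w_t$. So all words that start with $\pi_{a_t}$ lie strictly on the same side of $w_t$. For $t=1$, this gives $\theta_1$.

Assume $\theta_t$ and $K_{a_ta_{t+1}}$, and take a word $x\in[r]^{r-1}$ that starts with both $\pi_{a_t}$ and $\pi_{a_{t+1}}$. Then $x>w_t$, so $x\ge w_{t+1}$. Hence all words that start with $\pi_{a_{t+1}}$ exceed $w_{t+1}$, which gives $\theta_{t+1}$. Finally, no word exceeds $w_L$. ∎

We turn these constraints into a CNF $G_r$ in which learning anything about a word takes many queries. The encoding uses coset coding [23] and is in the spirit of private circuits [24]. It has three steps.

*Blocks.* Write the words in binary. Each $K_{ab}$ is computed by a circuit with $O(r\log r)$ gates of fan-in at most 2. Let $Y_{ab}$ list its gate values. Pad all the *blocks* $X_a$ and $Y_{ab}$ to a common length $k=\Theta(r\log r)$ divisible by 4. Let $\mathcal E_{ab}$ consist of the equations over $\mathbb F_2$, of degree at most 2, stating that each gate is correct and that the output is 1.

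*Shares.* By the Gilbert–Varshamov bound, there is a $k\times4k$ matrix $J$ over $\mathbb F_2$ in which every nontrivial combination of rows has weight greater than $k/2$. Write each block as $J\mathbf s$, for its own vector $\mathbf s$ of $4k$ variables called *shares*. Deleting any $k/2$ columns leaves $J$ with rank $k$. So a block can still take any value after at most $k/2$ of its shares have been fixed.

Each equation now has the form $g_1+\dots+g_M=0$, where each $g_i$ is a constant or a product of at most two shares. Adding zero terms if necessary, we have $k\le M=O(k^2)$.

*Grids.* For each equation, take a grid with $k$ rows and $M$ columns and a fresh variable on each edge. At the top vertex of column $i$, require the incident edges to sum to $g_i$. At every other vertex, require them to sum to 0. The sum of all these constraints is the original equation.

The formula $G_r$ consists of all vertex constraints, each written as clauses over its at most five variables. It has $r^{O(1)}$ variables and clauses.

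### B. Upper Bound for Branching Programs

**Proposition 14.** *For every $W\ge2$, some $W$-separator for $G_r$ is computed by an NBP with $r^{r+O(1)}W^{O(k)}$ edges.*

*Proof.* We first construct statements $\varphi_0=\mathit{true},\varphi_1,\dots,\varphi_I=\mathit{false}$ and clauses $C_i$ of $G_r$ such that $\varphi_{i-1}\wedge C_i$ implies $\varphi_i$. Each $\varphi_i$ will depend on a set $Z_i$ of $O(k)$ variables, with $Z_0=Z_I=\emptyset$.

To pass from $\theta_t$ to $\theta_{t+1}$, read the grids of $\mathcal E_{a_ta_{t+1}}$ one after another. Within a grid, proceed column by column, vertex by vertex, and clause by clause. The current statement is the conjunction of:

- $\theta_t$ and the equations of the finished grids;
- the sum of the constraints at the finished vertices of the current grid;
- the clauses already read at the current vertex.

It involves at most $12k$ shares, at most $k+1$ edges leaving the finished vertices, and at most four further edges. When a vertex is finished, its constraint is added to the sum. When a grid is finished, the sum is its equation. When all grids are finished, $K_{a_ta_{t+1}}$ follows, and we pass to $\theta_{t+1}$ by Lemma 13. We obtain $\theta_1$ from $\mathcal E_{a_1a_1}$ in the same way. This gives $I\le r^{r+O(1)}$.

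The NBP has a vertex $(i,\tau)$ for every $\tau\colon Z_i\to[W]$. For every map $\tau\colon Z_{i-1}\cup Z_i\cup\mathsf{vars}(C_i)\to[W]$, it has an edge from $(i-1,\tau|_{Z_{i-1}})$ to $(i,\tau|_{Z_i})$. This edge carries $p_{C_i,\sigma}$, where $\sigma$ is the restriction of $\tau$ to $\mathsf{vars}(C_i)$.

The restrictions of $u$ form an accepting path for $\alpha_u$. Under $\beta_y$, induction on $i$ shows that $(i,\tau)$ is reachable only if $y\circ\tau$ satisfies $\varphi_i$. So the sink is not reachable. ∎

### C. Lower Bound for Formulas

**Proposition 15.** *Every decision tree that finds a falsified clause of $G_r$ has depth greater than $k(r-3)/24$.*

*Proof.* Consider one grid, with $(g_1,\dots,g_M)$ replaced by a vector $\gamma\in\mathbb F_2^M$ of even weight. Given a set $Q$ of fewer than $k$ edges, call a column *cut* if one of its vertical edges lies in $Q$.

**Claim.** Let $\gamma$ and $\gamma'$ be even vectors that agree on the cut columns. Then every solution for $\gamma$ agrees on $Q$ with some solution for $\gamma'$.

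*Proof of claim.* Pair up the columns in which the vectors differ. Some row has no edge in $Q$. Join the top vertices of each pair through their two columns and this row, and flip the edges on that path. *(end proof of claim)*

Suppose that a tree has depth $T\le k(r-3)/24$. We describe an adversary that fixes shares and *opens* blocks and grids, each at most once.

- To open $X_a$, give it a value as in Lemma 13(1), following the order in which the $X$-blocks are opened. Fix its remaining shares accordingly.
- To open $Y_{ab}$, first open $X_a$ and $X_b$. Then fix its remaining shares so that it holds the correct gate values.
- To open a grid of $\mathcal E_{ab}$, first open $Y_{ab}$. Then extend the answers given on its edges to a solution of its constraints. Later queries to the grid are answered from this solution.

A queried share is fixed to 0 unless it already has a value. For each unopened grid, let $Q$ be its queried edges. The adversary maintains the following invariant: the shares in $g_i$ are fixed for every cut column $i$, and the answers on $Q$ extend to a solution for some even vector that agrees with these values $g_i$.

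When a vertical edge in column $i$ of an unopened grid is queried, the adversary first fixes the shares in $g_i$, one at a time. For any new edge query in an unopened grid, it chooses an even vector $\gamma'$ that agrees with the $g_i$ on all columns now cut. This is possible as long as some column is uncut. By the claim, the earlier answers extend to a solution for $\gamma'$, and the adversary answers according to it.

A block is opened as soon as $k/4$ of its shares have been fixed. A grid is opened as soon as $k/4$ of its edges have been queried. Apart from openings, each query fixes at most two shares and adds at most one edge. So these thresholds are reached at most $12T/k$ times. Each time, at most two $X$-blocks are opened, for a total of at most $r-3$. When the tree outputs a clause, the adversary opens the grid containing it, which brings the total to at most $r-1$.

All these openings are possible. An unopened block has at most $k/4$ fixed shares, so it can take any value. When a grid is opened, its equation holds by Lemma 13(1). The actual vector $(g_1,\dots,g_M)$ is then even, and the claim applies. The answers therefore extend to an assignment that satisfies the output clause, a contradiction. ∎

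We use the lifting theorem of Raz and McKenzie [9], in its form for search problems [20]. It states that there is a constant $c_0$ such that the following holds for large $N$ and $W=N^{c_0}$. Suppose that a search problem on $N$ bits requires decision trees of depth $T$. Then solving it on $y\circ u$, where one player holds $u$ and the other holds $y$, requires $\Omega(T\log N)$ bits of deterministic communication.

*Proof of Theorem 11.* Let $N=r^{\Theta(1)}$ be the number of variables of $G_r$, and let $W=N^{c_0}$. The separator $f$ of Proposition 14 has $r^{O(1)}$ variables and an NBP with $2^{O(r\log^2r)}$ edges.

A monotone formula of size $s$ for $f$ can be balanced to a monotone formula of depth $O(\log s)$ [21]. The Karchmer–Wigderson protocol [8] then uses $O(\log s)$ bits to find a variable $p_{C,\sigma}$ that is true in $\alpha_u$ and false in $\beta_y$. The clause $C$ is falsified by $y\circ u$. Proposition 15 and the lifting theorem give
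$$\log s=\Omega(kr\log r)=\Omega(r^2\log^2r).$$

By Lemma 12, $f$ is expressed by a linear CQ of size at most $2^{c_1r\log^2r}$, for a constant $c_1$, and an ontology of size $r^{O(1)}$ and depth $O(r\log^2r)$. Let $r$ be the largest power of two with $c_1r\log^2r\le\log n$. Then $r=\Theta(\log n/(\log\log n)^2)$ and $\log s=\Omega(r\log n)$. Lemma 1 completes the proof. ∎

## V. Conclusion

Superpolynomial PE-rewritings of linear queries can be forced by depth 2 ontologies of any superlogarithmic size. For every fixed depth bound $d\ge2$ and $(\log n)^{1+\delta}\le m\le n$, the worst-case size is $n^{\Theta(\log m)}$. The results also show that depth matters more for small ontologies. At polynomial ontology size, depth 2 already gives the worst case, up to a constant in the exponent. At suitable polylogarithmic size, logarithmic depth forces superpolynomially longer rewritings than any fixed depth.

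Two gaps remain. Theorems 7 and 8 do not match when $m=(\log n)^{1+o(1)}$. We also do not know whether the factor $(\log\log n)^2$ in Theorem 11 can be removed.

## References

[1] M. Bienvenu, S. Kikot, V. Podolskii. Tree-like queries in OWL 2 QL: succinctness and complexity results. LICS 2015. arXiv:1406.3047.

[2] M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. J. ACM 65(5), 2018.

[3] M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, V. Ryzhikov, M. Zakharyaschev. The complexity of ontology-based data access with OWL 2 QL and bounded treewidth queries. PODS 2017.

[4] D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. J. Autom. Reasoning, 2007.

[5] S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Exponential lower bounds and separation for query rewriting. ICALP 2012.

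[6] S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. On the succinctness of query rewriting over shallow ontologies. CSL-LICS 2014.

[7] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. Artif. Intell., 2014.

[8] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. STOC 1988.

[9] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.

[10] M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. STOC 2014.

[11] A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica, 1990.

[12] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[13] T. Pitassi, R. Robere. Lifting Nullstellensatz to monotone span programs over any field. STOC 2018.

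[14] S. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. FOCS 2020.

[15] S. Buss, T. Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. J. Comput. Syst. Sci., 1998.

[16] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci., 2001.

[17] M. Li, J. Tromp, P. Vitányi. Reversible simulation of irreversible computation. Physica D, 1998. Numbering as in arXiv:quant-ph/9703009.

[18] B. Bollobás. The isoperimetric number of random regular graphs. Eur. J. Combin., 1988.

[19] S. M. Chan, M. Lauria, J. Nordström, M. Vinyals. Hardness of approximation in PSPACE and separation results for pebble games. FOCS 2015.

[20] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. ITCS 2022.

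[21] I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. Inf. Process. Lett., 1983.

[22] A. Razborov. On space and depth in resolution. Comput. Complexity, 2018.

[23] L. Ozarow, A. Wyner. Wire-tap channel II. AT&T Bell Lab. Tech. J., 1984.

[24] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO 2003.

## Appendix

### Proofs for Section III

**Proof of Lemma 5.** Write the design as $\Psi(g)=\sum_\zeta\psi(\zeta)g(\zeta)$, where $\zeta$ ranges over $\{0,1\}^Z$. Let $\chi_S(\zeta)=(-1)^{\sum_{z\in S}\zeta(z)}$ and $\Phi=\psi\chi_Z$. Consider the matrix $M(u,y)=\Phi(y\circ u)$.

The Fourier expansion of $\Phi$ writes row $u$ as $\sum_S\hat\Phi(S)\chi_S(y\circ u)$. As a function of $y$, the term $\chi_S(y\circ u)$ is a character determined by the pair $(S,u|_S)$. Distinct pairs give distinct characters. We have $\hat\Phi(Z)=2^{-N}\Psi(1)\ne0$, and the character of $(Z,u)$ occurs only in row $u$. So $M$ has rank $W^N$.

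For a variable $p_{C,\sigma}$, consider the submatrix formed by the rows with $\alpha_u(p_{C,\sigma})=1$ and the columns with $\beta_y(p_{C,\sigma})=0$. On this submatrix, $y\circ u$ falsifies $C$. We may therefore replace $\Phi$ by its restriction $\Phi_C$ to the assignments falsifying $C$. This is a function of $Z'=Z\setminus\mathsf{vars}(C)$, and for $S\subseteq Z'$ we have
$$\hat\Phi_C(S)=\pm2^{-|Z'|}\,\Psi(\delta_C\,\chi_{Z'\setminus S}).$$
This coefficient vanishes when $|Z'\setminus S|<D$. Counting the remaining pairs $(S,u|_S)$ bounds the rank of the submatrix by
$$\sum_{j\ge D}\binom Nj W^{N-j}\le W^N\sum_{j\ge D}\Big(\frac{3N}{DW}\Big)^j\le2W^N\Big(\frac{3N}{DW}\Big)^D.$$

Take a monotone formula of size $s$ for a separator, and assign the whole matrix to its root. At an $\vee$-gate, split the rows according to an input that is true on $\alpha_u$. At an $\wedge$-gate, split the columns according to an input that is false on $\beta_y$. This partitions $M$ into at most $s$ nonempty rectangles, each contained in the submatrix of the variable at its leaf. Since rank is subadditive,
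$$W^N\le2s\,W^N\big(3N/(DW)\big)^D.\qquad∎$$

**Proof of Theorem 8.** Let $\mathcal W$ be the set of admissible words of length at most $d$ over the roles of $\mathcal T$, including the empty word. Then $|\mathcal W|\le(2m+1)^d$. A *typing* is a map $\tau\colon\mathsf{vars}(\mathbf q)\to\mathcal W$ that sends answer variables to the empty word.

Over consistent data, every atom and every formula $\exists y\,\varrho(z,y)$ has a PE-rewriting of size $O(m)$, namely the disjunction of the concepts or roles that imply it. A typing determines the following local conditions.

- For a variable $z$ with $\tau(z)=\varrho w$, take the rewriting of $\exists y\,\varrho(z,y)$.
- For an atom all of whose variables have empty type, take its rewriting.
- For an atom $A(z)$ with $\tau(z)=w\varrho$, take *true* if $\mathcal T\models\exists\varrho^-\sqsubseteq A$, and *false* otherwise.
- For any remaining atom $P(z,z')$, take $z=z'$ if $\tau(z')=\tau(z)\varrho$ with $\mathcal T\models\varrho\sqsubseteq P$, or if $\tau(z)=\tau(z')\varrho$ with $\mathcal T\models\varrho^-\sqsubseteq P$. Take *false* otherwise.

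Enlarge the canonical model by also admitting the words $a\varrho_1\dots\varrho_k$ for which a constant already witnesses $\exists y\,\varrho_1(a,y)$. The enlarged structure still maps homomorphically into every model. Under an assignment of constants to the variables, the local conditions say that $z\mapsto z\tau(z)$ is a match in this structure. Every match in the canonical model has this form, since the depth is at most $d$.

So we obtain a rewriting over consistent data by taking the disjunction, over all typings, of the conjunction of the local conditions, and quantifying the non-answer variables. A further disjunct of polynomial size detects inconsistent data, as in [1].

It remains to factor the disjunction. Choose a variable $z$ whose removal leaves components with at most half of the variables each. Take a disjunction over $\tau(z)$. In each disjunct, conjoin the conditions that are now determined with the formulas built recursively for the components. Given the types already chosen, no condition involves two components, so the result is equivalent.

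The recursion has depth at most $\log n+1$. Each of the $O(n)$ conditions is therefore instantiated at most $|\mathcal W|^{\log n+1}$ times. For fixed $d$, the total size is $m^{O(\log n)}$. ∎

### Proofs for Section IV

**Proof of Lemma 12.** Delete the vertices that lie on no source-to-sink path, and order the rest topologically. We build a jump program whose labels are the vertices and edges. For each vertex $v$ other than the sink, in order, write:

- $\mathsf{land}\,v$, then $\mathsf{fork}\,e$ for every outgoing edge $e$, then $\mathsf{stop}$;
- for every outgoing edge $e$, with target $v'$ and variable $p$, the segment $\mathsf{land}\,e;\ \mathsf{test}\,p;\ \mathsf{fork}\,v';\ \mathsf{stop}$.

End with the $\mathsf{land}$ instruction of the sink. This program computes $f$, has length $O(s)$, and contains exactly one $\mathsf{land}$ instruction for each label.

Name the labels by strings in $\{0,1\}^d$, where $d=O(\log s)$ is even and positive. For $b,b'\in\{0,1\}$, take the axioms
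$$A\sqsubseteq\exists R_{1,b},\qquad \exists R_{i,b}^-\sqsubseteq\exists R_{i+1,b'}\ \ (i<d),\qquad \exists R_{d,b}^-\sqsubseteq\exists R',$$
$$R_{i,b}\sqsubseteq D_{i,b},\qquad R_{i,b}^-\sqsubseteq U_{i,b}\qquad(i\le d).$$
The query will use the binary predicates $D_{i,b}$, $U_{i,b}$, $S_p$ and $S_{\mathsf{stop}}$. For each such predicate $S$, add $R'\sqsubseteq S$ and $R'^-\sqsubseteq S$. The ontology has size $O(k+d)$ and depth $d+1$.

Let $\mathcal A_0$ consist of $A(a)$ and loops at $a$ for all $D_{i,b}$ and $U_{i,b}$, and put $\xi_p=S_p(a,a)$. The chase is a full binary tree of depth $d$ rooted at $a$, with one extra child below each leaf.

Translate the instructions into words of even length:
$$\mathsf{fork}\,r\mapsto D_{1,r_1}\cdots D_{d,r_d},\qquad \mathsf{land}\,r\mapsto U_{d,r_d}\cdots U_{1,r_1},$$
$$\mathsf{test}\,p\mapsto S_pS_p,\qquad \mathsf{stop}\mapsto S_{\mathsf{stop}}S_{\mathsf{stop}} .$$
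The query is the path that spells the translated program, with $A$ at both ends.

Consider the word of one instruction. Starting from $a$, a match can stay on the loops if they are present. Its only alternative is to descend to leaf $r$ on $\mathsf{fork}\,r$. Starting from leaf $r$, a match can alternate between this leaf and its extra child, ending at the leaf. Its only alternative is to move up on the first letter. It must then keep climbing, which succeeds exactly for $\mathsf{land}\,r$ and ends at $a$.

These are the transitions of the jump program, except that state $r$ may also survive $\mathsf{land}\,r$. That instruction occurs only once, so such a run never returns to state 0. Hence the query and ontology express $f$. ∎
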